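# How Much Can Dynamic Routing Gain over Bernoulli Routing in a Single-Origin-Single-Destination Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far dynamic routing and scheduling can reduce the average system time below that of optimal Bernoulli routing. The setting is an acyclic single-origin-single-destination network with Poisson arrivals and exponential servers. Let $w$ be the largest number of servers in a minimal cut. We prove that the supremum of the improvement factor over all stabilizable rates lies between $w$ and $12e\,w<33w$, however long the paths are. For the bridge network, and for any number of bridges in series, the supremum is exactly $3$. The delay lower bounds behind these results hold even for policies that reroute jobs and know the future. The factor $w$ is approached by a simple policy that fixes each path on arrival.

## 1 Introduction

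A dynamic router observes the queues before it sends a job, while a Bernoulli router draws each path from a fixed distribution. The best Bernoulli policy solves a convex flow problem [3]. The best dynamic policy solves a Markov decision process on an infinite state space and is usually approximated by learning. It is therefore useful to know in advance how much the harder problem can gain.

Wu, Shu, Zhang and Jin [1], building on [2], learn a generalized shortest-path (GSP) policy on the five-server bridge network. In their experiment, the normalized average system times of a neural-network policy, GSP and the optimal Bernoulli (OB) policy are $1.00$, $1.03$ and $1.25$. The neural network stands in for the unknown optimum. This leaves open how large the gain over OB could become with a better policy, other rates, or the general acyclic networks proposed there as future work.

The closest earlier results concern resource pooling. For $w$ identical parallel servers in heavy traffic, joining the shortest queue improves on Bernoulli routing by a factor $w$ [4, 6]. Kelly and Laws [5] study the same effect across the cuts of a network. Treating a minimum cut as one fast server bounds the gain by the *number of servers*, which is $5$ on the bridge. Other delay lower bounds come from linear programs or Lyapunov functions for a given instance [7, 8], or concern particular topologies and routing schemes [9]. The resistance bound for first-passage percolation [10] corresponds to the limit of a single job. We know of no earlier result that determines the order of the largest gain for every topology, or its value on the bridge.

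We show that the order is given by the *parallel width* $w$ of Deligkas and Meir [11], the largest size of a minimal cut (Theorem 1). The difficulty is to add up the congestion at many cuts that share servers. We do so by moving a cut through the network over time, pausing wherever its servers happen to be slow.

For the bridge we find the exact constant (Theorem 2). This requires a second lower bound, which is exact for servers in tandem. Its proof uses maxima of prefix sums, like the piecewise-linear functions of [1], with additive offsets in place of multiplicative weights.

For acyclic networks with one origin, one destination, Poisson arrivals and exponential servers, the contributions are:

1. Two lower bounds on the average system time that hold for every policy and allow overlapping cuts.
2. The largest gain over OB on every topology, up to the absolute constant $12e$.
3. The exact value $3$ for the bridge and for bridges in series.

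Section 2 sets up the model. Section 3 treats general networks, Section 4 treats bridges, and Section 5 concludes.

## 2 Modeling and formulation

The network is a finite acyclic directed multigraph $G$ with origin $S$ and destination $T$. Its arcs are the servers $n\in\mathcal N$, each lying on some $S$–$T$ path. Jobs arrive at $S$ as a Poisson process $A$ of rate $\lambda>0$. Server $n$ has exponential service times of rate $\mu_n>0$ and an infinite buffer. We write $\mu(M)=\sum_{n\in M}\mu_n$.

A *cut* is a set of servers meeting every $S$–$T$ path. It is *minimal* if no proper subset is a cut. Let $w$ be the largest size of a minimal cut. The rates are *stabilizable* if $\lambda<\mu(M)$ for every cut $M$, which we assume throughout.

The *bridge* has servers
$$1=(S,a),\quad 2=(a,T),\quad 3=(a,b),\quad 4=(S,b),\quad 5=(b,T).$$
Its minimal cuts are $\{1,4\}$, $\{2,3,4\}$, $\{1,5\}$ and $\{2,5\}$, so $w=3$.

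Give each server an independent Poisson clock $R_n$ of rate $\mu_n$. A *policy* is any rule under which jobs cross server $n$ only at rings of $R_n$, at most one job per ring. A job queued at server $(v,v')$ is regarded as located at $v$. By memorylessness, this covers all routing and preemptive scheduling policies in [1]. It also allows idling, rerouting and knowledge of future rings and arrivals.

The network starts empty, and $X(t)$ is the number of jobs in it at time $t$. Define
$$J=\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E X(s)\,ds,\qquad J^*=\inf_{\text{policies}}J .$$
By Little's law, $J/\lambda$ is the average system time.

A Bernoulli policy draws paths independently from a fixed distribution and serves first-come-first-served. Its stationary law has product form [12]. Hence
$$J_{\rm OB}=\min_f\sum_{n\in\mathcal N}\frac{f_n}{\mu_n-f_n},\tag{1}$$
where $f$ ranges over $S$–$T$ flows of value $\lambda$ with $0\le f_n<\mu_n$. We study
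$$\Gamma(G)=\sup_{\text{stabilizable }\lambda,\mu}\frac{J_{\rm OB}}{J^*}.$$

**Definition 1 (Chain).** For a node set $U$, let $\partial U$ be the set of servers leaving $U$. A *chain* is a sequence of cuts $M_j=\partial U_j$, $1\le j\le k$, with $S\in U_1\subseteq\dots\subseteq U_k$ and $T\notin U_k$.

In a chain, $I_n=\{j:n\in M_j\}$ is an interval of integers, possibly empty. When the cuts are given *lengths* $\ell_j>0$, we write $\tau_n=\sum_{j\in I_n}\ell_j$.

## 3 Delay guarantee for general networks

The main result of this section determines the order of $\Gamma(G)$.

**Theorem 1.** *For every network of Section 2,*
$$w\le\Gamma(G)\le 12e\,w .$$
*The factor $w$ is approached by a nonanticipating policy that fixes each path on arrival and serves first-come-first-served.*

The theorem therefore also holds if $J^*$ is restricted to nonanticipating policies with fixed paths, as in [1]. It shows that OB is a constant-factor approximation at all stabilizable rates on a family of networks exactly when the family has bounded parallel width.

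The key step for the upper bound is Proposition 1, which bounds $J^*$ by the expected shortfalls of the realized capacities of a chain. We apply it to a chain built from the marginal costs in (1).

### 3.1 A lower bound for every policy

We begin with a sample-path form of the cuts over time of Ford and Fulkerson [13].

**Lemma 1.** *For every chain, every policy and all $0\le t_0\le\dots\le t_k=t$,*
$$X(t)\ge A(t_0,t]-\sum_{j=1}^k\sum_{n\in M_j}R_n(t_{j-1},t_j].\tag{2}$$

*Proof.* Consider a job arriving in $(t_0,t]$, and place it at $S$ until it arrives. Suppose that, for every $j$, it crosses no server of $M_j$ during $(t_{j-1},t_j]$. By induction it is in $U_j$ at time $t_j$, so it is still present at time $t$. Every other job arriving in $(t_0,t]$ uses a ring counted in (2), and different jobs use different rings. $\square$

Since (2) holds on every sample path, the times $t_j$ may depend on the clocks.

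**Proposition 1.** *Take a chain with lengths $\ell_j$, and let $K_n$ be independent Poisson variables with means $\mu_n\tau_n$. For every policy and every $t\ge\sum_j\ell_j$,*
$$\mathsf E X(t)\ge\sum_{j=1}^k\ell_j\,\mathsf E\Big(\lambda-\sum_{n\in M_j}\frac{K_n}{\tau_n}\Big)_+ .\tag{3}$$

*Proof.* Set $t_k=t$ and perform the following step for $j=k,\dots,1$. For each server with $\max I_n=j$, define
$$W_n=(t_j-\tau_n,t_j],\qquad K_n=R_n(W_n).$$
Now $K_n$ is defined for every $n\in M_j$. Put
$$g_j=\mathbb I\Big\{\sum_{n\in M_j}K_n/\tau_n<\lambda\Big\},\qquad t_{j-1}=t_j-g_j\ell_j .$$
We have $t_j\ge\sum_{i\le j}\ell_i$, so all windows $W_n$ lie in $(0,t]$. Since $I_n$ is an interval of total length $\tau_n$, we also have $(t_{j-1},t_j]\subseteq W_n$ for every $j\in I_n$.

Each clock is inspected at most once, in a window determined by earlier counts of other clocks. Thus a vector $\mathbf k$ of counts determines all windows $W_n(\mathbf k)$ and all times $t_j$, and
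$$\{K=\mathbf k\}=\bigcap_n\{R_n(W_n(\mathbf k))=k_n\}.$$
It follows that the $K_n$ are independent Poisson variables with the stated means. Given $K$, the rings in each $W_n$ are uniformly distributed, and the law of $A$ is unchanged. Therefore
$$\mathsf E\big[A(t_0,t]\mid K\big]=\lambda\sum_jg_j\ell_j,\qquad
\mathsf E\big[R_n(t_{j-1},t_j]\mid K\big]=g_j\ell_j\frac{K_n}{\tau_n}\quad(n\in M_j).$$
Taking expectations in (2) gives (3). $\square$

### 3.2 Comparison with the OB policy

Let $f$ attain (1). Write $\rho_n=f_n/\mu_n$ for the utilization and $\xi_n=\mu_n/(\mu_n-f_n)^2$ for the marginal cost.

**Lemma 2.** *There is a chain of minimal cuts, with lengths, such that:*

1. *$\sum_{n\in M_j}f_n=\lambda$ for every $j$;*
2. *$\tau_n\le\xi_n$ for every $n$, with equality if $f_n>0$.*

*Proof.* Let $d_v$ be the distance from $S$ to $v$ under the arc lengths $\xi_n$. Decompose $f$ into paths. Every used path is shortest, since otherwise moving a little flow to a shortest path would decrease (1).

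Let $0=z_0<\dots<z_k=d_T$ be the values of $d$ in $[0,d_T]$. Put $U_j=\{v:d_v\le z_{j-1}\}$ and $\ell_j=z_j-z_{j-1}$. Every used path meets $\partial U_j$ exactly once. For $n=(v,v')$, the cuts containing $n$ have total length at most $(d_{v'}-d_v)_+\le\xi_n$, with equality if $n$ is on a used path. So this chain has both properties.

It remains to make the cuts minimal. Let $U'_j$ be the set of nodes reachable from $S$ within $U_j$. Let $V_j$ be the set of nodes from which $T$ is reachable by a path disjoint from $U'_j$. The complements of the $V_j$ increase with $j$, so the cuts $M_j=\partial(V_j^c)$ form a chain.

If $(v,v')\in M_j$, then $v\in U'_j$, since otherwise $v\in V_j$. As $v'\notin U'_j$, this forces $v'\notin U_j$. Hence $M_j\subseteq\partial U_j$. Joining $S$ to $v$ within $U'_j$ and $v'$ to $T$ within $V_j$ gives a path that meets $M_j$ only at $(v,v')$. Thus $M_j$ is minimal.

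Finally, every used path meets $M_j$, necessarily at its unique server in $\partial U_j$. Only servers with $f_n=0$ have therefore been removed, and both properties persist. $\square$

**Lemma 3.** *Let $|M|\le w$ and $\lambda=\sum_{n\in M}\mu_n\rho_n$, with $0\le\rho_n<1$. Suppose that $0<\mu_n\tau_n(1-\rho_n)^2\le1/(4w)$ for $n\in M$. If the $K_n$ are independent Poisson variables with means $\mu_n\tau_n$, then*
$$\mathsf E\Big(\lambda-\sum_{n\in M}\frac{K_n}{\tau_n}\Big)_+\ge\frac1{3e}\sum_{n\in M}\mu_n\rho_n(1-\rho_n).$$

*Proof.* Let $\Lambda=c\prod_{n\in M}\rho_n^{2K_n}$, where $0^0=1$ and $c$ is chosen so that $\mathsf E\Lambda=2/(3e)$. The Poisson generating function gives
$$\frac{\mathsf E\Lambda^2}{(\mathsf E\Lambda)^2}=\exp\Big(\sum_{n\in M}\mu_n\tau_n(1-\rho_n^2)^2\Big)\le e .$$
Consequently $\mathsf E[\Lambda-\tfrac34\Lambda^2]\ge1/(3e)$.

For $y\ge0$, define $\varphi(y)=y-y^2/4+(y-2)_+^2/4$, which takes values in $[0,1]$. For $0\le\rho\le1$ we have $(\rho^2y-2)_+\le\rho^2(y-2)_+$. Hence
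$$\rho\varphi(y)-\varphi(\rho^2y)\ge\rho(1-\rho)y-\tfrac14\rho(1-\rho^3)y^2\ge\rho(1-\rho)\big(y-\tfrac34y^2\big).\tag{4}$$

Increasing $K_n$ by one multiplies $\Lambda$ by $\rho_n^2$. The Poisson size-bias identity thus gives $\mathsf E[K_n\varphi(\Lambda)]=\mu_n\tau_n\mathsf E\varphi(\rho_n^2\Lambda)$. Since $0\le\varphi\le1$, the expectation in the lemma is at least
$$\mathsf E\Big[\varphi(\Lambda)\Big(\lambda-\sum_{n\in M}\frac{K_n}{\tau_n}\Big)\Big]
=\sum_{n\in M}\mu_n\mathsf E\big[\rho_n\varphi(\Lambda)-\varphi(\rho_n^2\Lambda)\big].$$
Applying (4) completes the proof. $\square$

*Proof of the upper bound in Theorem 1.* Take the chain and the quantities $\ell_j,\tau_n$ of Lemma 2. Each cut has at most $w$ servers. Property 2 says that $\mu_n\tau_n(1-\rho_n)^2\le1$, with equality if $\rho_n>0$. Apply Proposition 1 with lengths $\ell_j/(4w)$, and apply Lemma 3 to each term:
$$J^*\ge\sum_j\frac{\ell_j}{12e\,w}\sum_{n\in M_j}\mu_n\rho_n(1-\rho_n)
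=\frac1{12e\,w}\sum_n\frac{\rho_n}{1-\rho_n}=\frac{J_{\rm OB}}{12e\,w}.\qquad\square$$

### 3.3 Approaching the factor $w$

We embed the classical parallel-server example [4] in $G$ and analyze it by the drift method of Eryilmaz and Srikant [6].

*Proof of the lower bound in Theorem 1.* Let $M=\{n_1,\dots,n_w\}$ be a minimal cut. By minimality, there is a path $p_i$ meeting $M$ only at $n_i$. Write $N=|\mathcal N|$. Give the servers of $M$ rate $1$, and give all other servers, called *fast*, rate $4wN$. Let $\lambda=w-\epsilon$ with $0<\epsilon\le1/2$.

Every cut other than $M$ contains a fast server, so the rates are stabilizable. Every flow sends at least $\lambda$ through $M$, so convexity gives
$$J_{\rm OB}\ge w\lambda/\epsilon.\tag{5}$$

Let $q_i$ count the jobs assigned to $p_i$ that have not yet crossed $n_i$. Assign each arrival to a path $p_i$ with the smallest $q_i$, and serve first-come-first-served. Put
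$$Q=\sum_iq_i,\qquad \bar q=Q/w,\qquad D=\Big(\sum_i(q_i-\bar q)^2\Big)^{1/2}.$$
Let $h$ be the sum, over all jobs, of the number of fast servers the job must cross before it next reaches a server of $M$ or the destination. Jobs waiting at $M$ contribute zero. Then $X\le Q+h$, and $q_i\le h$ whenever $n_i$ is idle.

Write $\mathcal L$ for the generator and $\langle g\rangle=\limsup_t t^{-1}\int_0^t\mathsf Eg\,ds$. Constants $C$ depend only on $G$. Transition rates are bounded, so each nonnegative polynomial $V$ used below satisfies $\int_0^t\mathsf E\mathcal LV\,ds=\mathsf EV(t)\ge0$.

The quantity $h$ increases by at most $N$, at rate at most $2w$. When positive, it decreases by one at rate at least $4wN$. Thus $\mathcal Lh^4\le-h^3+C$, and $\langle h^3\rangle\le C$.

Next, $D\le2w(\bar q-\min_iq_i)$ and $\lambda\ge w/2$. Therefore
$$\mathcal LD^2\le-2\lambda(\bar q-\min_iq_i)+2\sum_{i:\,n_i\text{ idle}}(q_i-\bar q)+2w\le-\tfrac12D+2w(h+1).$$
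Each jump changes $D^2$ by at most $2D+1$, so
$$\mathcal LD^4\le-D^3+4w(h+1)D^2+2w(2D+1)^2\le-\tfrac12D^3+C(1+h^3).$$
Hence $\langle D^3\rangle\le C$.

Let $\iota$ be the number of idle servers in $M$. If $\iota>0$, then $Q\le w(h+D)$. It follows that
$$\mathcal LQ=\iota-\epsilon,\qquad \mathcal LQ^2\le-2\epsilon Q+2w(h+D)\iota+2w.\tag{6}$$
The second relation gives $\mathsf EQ(t)^2=O(t)$, and the first then gives $\langle\iota\rangle=\epsilon$. Since $\iota^2\le w\iota$, the Cauchy–Schwarz inequality yields $\langle(h+D)\iota\rangle\le C\sqrt\epsilon$. Using (6) again,
$$J\le\langle Q\rangle+\langle h\rangle\le(w+C\sqrt\epsilon)/\epsilon .$$
By (5), $J_{\rm OB}/J\ge w(w-\epsilon)/(w+C\sqrt\epsilon)$, which tends to $w$ as $\epsilon\downarrow0$. $\square$

Large gains do not require the demand to be near the min-cut capacity. Attach to this example a new $S$–$T$ path of very fast servers, long enough that its total mean service time exceeds $d_T$. The optimal flow in (1) is unchanged and $J^*$ does not increase, while the min-cut capacity becomes as large as we like. So the gain cannot be bounded, across networks, by a function of the load alone.

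## 4 Exact guarantee for bridge networks

On the network of [1], the constant $12e$ can be removed.

**Theorem 2.** *Let $G$ be the bridge, or any finite number of bridges in series. Then $J_{\rm OB}\le3J^*$ for all stabilizable rates, and $\Gamma(G)=3$.*

A minimal cut of such a network lies within one bridge. Thus $w=3$, and Theorem 1 gives $\Gamma(G)\ge3$.

For the converse, we first prove a product-form lower bound. This bound favors the cuts that come early in a chain, so we then show that two cuts of a bridge may be taken in either order. Three cases, according to which cut is tightest, complete the proof.

### 4.1 A product-form lower bound

Let $M_1,\dots,M_k$ be any sets of servers such that $\mu(M_j)>\lambda$ and every $I_n$ is an interval. Consider a word of independent letters, each an arrival or a ring of one server, with probabilities proportional to $\lambda$ and the $\mu_n$.

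A *labeling* assigns nondecreasing labels from $\{0,\dots,k\}$ to the letters. An arrival scores $+1$ if its label is positive. A ring of $n$ scores $-1$ if its label is in $I_n$. All other scores are zero. The expected best score is nondecreasing in the length of the word, since a new first letter can be labeled $0$. Denote its limit by $\Psi(M_1,\dots,M_k)$.

For a chain, the maximum of the right side of (2) is the best score of the word of events in $(0,t]$. Hence
$$J^*\ge\Psi(M_1,\dots,M_k).\tag{7}$$

**Proposition 2.** *Suppose that $r_1,\dots,r_k\in(0,1)$ satisfy*
$$\sum_{n\in M_j}\mu_n\Big(1-\prod_{i=\min I_n}^{j}(1-r_i)\Big)\le\lambda,\qquad j=1,\dots,k.\tag{8}$$
*Then $\Psi(M_1,\dots,M_k)\ge\sum_jr_j/(1-r_j)$.*

For servers in tandem, the choice $r_j=\lambda/\mu_j$ gives the exact mean number of jobs.

*Proof.* Build the word by repeatedly adding a letter at its front. Let $c_i(s)$ be the best score of the word of length $s$ using only labels at least $i$. Then $c_0(s)\ge\dots\ge c_k(s)$, $c_0(s)\ge0$ and $c_i(0)=0$. If the next letter scores $g_l$ under label $l$, then
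$$c_i(s+1)=\max_{l\ge i}\{c_l(s)+g_l\}.$$

Independently of the word, take independent variables $Z_i$ with $\mathsf P(Z_i=z)=(1-r_i)r_i^z$ for $z\ge0$. Put $Y_0=0$, $Y_i=Z_1+\dots+Z_i$ and
$$H_s=\max_{0\le i\le k}\{Y_i+c_i(s)\}.$$
Since $Y_i$ is nondecreasing in $i$, we have $H_{s+1}=\max_l\{Y_l+c_l(s)+g_l\}$. We claim that $\mathsf EH_{s+1}\ge\mathsf EH_s$.

Condition on the current word, and let $i_-$ and $i_+$ be the smallest and largest maximizers in $H_s$. All terms are integers. An arrival therefore raises the maximum by one exactly when $i_+\ge1$, and a ring of $n$ lowers it by one exactly when $i_-,i_+\in I_n$. Otherwise the maximum is unchanged. The expected increment is a positive multiple of
$$\sum_{j=1}^k\Big[\lambda\,\mathsf P(i_+=j)-\sum_{n\in M_j}\mu_n\mathsf P(i_-\ge\min I_n,\ i_+=j)\Big].\tag{9}$$

Suppose that $i_-=i\ge1$ and $i_+=j$. Then $Z_i\ge1$, because $c_i(s)\le c_{i-1}(s)$. Decreasing $Z_i$ by one lowers exactly the terms with index at least $i$. The earlier terms were at least one below the maximum, so $i$ remains a maximizer and $j$ remains the largest. This map is injective and divides the probability of $Z$ by $r_i$. Thus
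$$\mathsf P(i_-=i,\ i_+=j)\le r_i\,\mathsf P(i_-\le i,\ i_+=j).$$
Iterating from $i=j$ down to $i=l\ge1$ gives
$$\mathsf P(i_-<l,\ i_+=j)\ge\mathsf P(i_+=j)\prod_{i=l}^j(1-r_i).$$
By (8), every bracket in (9) is nonnegative. This proves the claim, so $\mathsf EH_s\ge\mathsf EY_k$ for all $s$.

Under each positive label a letter has negative mean score, since $\mu(M_j)>\lambda$. By the strong law, each label's partial sums over the first $s$ letters added are uniformly within $o(s)$ of their means. A labeling with positive labels has at most $k$ constant blocks, so $c_1(s)\to-\infty$ almost surely. Moreover,
$$0\le H_s-c_0(s)\le\min\{Y_k,\,(Y_k+c_1(s))_+\}.$$
Dominated convergence now gives $\Psi=\lim_s\mathsf Ec_0(s)\ge\mathsf EY_k=\sum_jr_j/(1-r_j)$. $\square$

### 4.2 Exchanging two cuts

The next lemma is a form of Weber's theorem that exponential servers in tandem are interchangeable [14]. We prove the form we need with the bracket involution of Lascoux and Schützenberger [15].

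**Lemma 4.** *If $M_j$ and $M_{j+1}$ are disjoint from all other sets in the sequence, then exchanging them leaves $\Psi$ unchanged.*

*Proof.* Write each ring in $M_j\setminus M_{j+1}$ as an opening bracket and each ring in $M_{j+1}\setminus M_j$ as a closing bracket. Match brackets in the usual way, ignoring other letters. Whether two brackets are matched depends only on the letters between them.

Fix the segment of the word that receives labels $j$ and $j+1$. The point at which the label changes affects only the scores of the brackets. Their cost is the number of opening brackets before that point plus the number of closing brackets after it. Each matched pair inside the segment costs at least one. Now change the label just after the last closing bracket unmatched within the segment, or at the start if there is none. Each matched pair then costs exactly one, and the other brackets cost nothing. So the best score depends on the brackets only through the positions of the matched pairs.

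The unmatched brackets of the whole word consist of $x$ closing brackets followed by $y$ opening ones. Replace them by $y$ closing brackets followed by $x$ opening ones. This involution preserves the matched pairs and exchanges the total numbers of opening and closing brackets. It therefore preserves the best score, and it carries the law of the word to the law with the two bracket rates exchanged. $\square$

For distinct minimal cuts $M,M'$, define
$$u_M=\frac{\lambda}{\mu(M)-\lambda},\qquad B(M,M')=u_M+\frac{\mu(M\setminus M')}{\mu(M)}\,u_{M'}.$$
For one bridge, let $B^*$ be the maximum of $B(M,M')$ over pairs of its cuts that form a chain *in either order*.

**Corollary 1.** *For bridges in series, $J^*$ is at least the sum of their values $B^*$.*

*Proof.* Choose a maximizing pair $(M,M')$ in each bridge. Listed from upstream to downstream, these cuts form a chain, so (7) applies. Cuts of different bridges are disjoint. By Lemma 4, we may therefore put $M$ before $M'$ in every pair when computing $\Psi$.

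For each pair, let $\sigma=\mu(M\cap M')$ and choose
$$r=\frac{\lambda}{\mu(M)},\qquad r'=\frac{\lambda-\sigma r}{\mu(M')-\sigma r}.$$
These lie in $(0,1)$ and satisfy (8) with equality. Also $r/(1-r)+r'/(1-r')=B(M,M')$. Proposition 2 gives the result. $\square$

### 4.3 Proof of Theorem 2

The minimum in (1) is additive over bridges in series. By Corollary 1, it suffices to show that $J_{\rm OB}\le3B^*$ for one bridge.

Say that a vector $y\ge0$ *covers* a cut $M$ if
$$\sum_{n\in M}\frac{\mu_ny_n}{1+y_n}\ge\lambda .$$
If $y$ covers every cut in the chain of Lemma 2, then
$$J_{\rm OB}\le\sum_ny_n.\tag{10}$$
To see this, put $\hat f_n=\mu_ny_n/(1+y_n)$, so that $y_n=\hat f_n/(\mu_n-\hat f_n)$. Convexity and Lemma 2 give
$$\sum_ny_n-J_{\rm OB}\ge\sum_n\xi_n(\hat f_n-f_n)\ge\sum_n\tau_n(\hat f_n-f_n)=\sum_j\ell_j\Big(\sum_{n\in M_j}\hat f_n-\lambda\Big)\ge0 .$$

We use three sufficient conditions for covering.

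- **(i)** If $y_n\ge u_M$ for all $n\in M$, then $y$ covers $M$.
- **(ii)** Let $s_n=\mu_n/\mu(M)$, and let $\alpha_n>0$ sum to one over $M$. If $y_n\ge s_nu_M/\alpha_n$ for all $n\in M$, then $y$ covers $M$.
- **(iii)** Let $M\cap M'=\{n\}$, $u_{M'}\le u_M$, $s=\mu_n/\mu(M)$ and $0<\alpha<1$. If $y_n\ge su_M/\alpha$, and $y_{n'}\ge(1-s)u_{M'}/(1-\alpha)$ for all other $n'\in M'$, then $y$ covers $M'$.

Covering $M$ is equivalent to $\sum_{n\in M}s_n/(1+y_n)\le1/(1+u_M)$. This proves (i). Condition (ii) follows from Jensen's inequality for the concave function $x/(1+u_Mx)$, at the points $s_n/\alpha_n$ with weights $\alpha_n$.

For (iii), we may assume equality in the bounds on $y$. With $\delta=\mu_n/(1+y_n)$, covering $M'$ is equivalent to
$$\frac{(1-s)\lambda}{1-\alpha}\Big(1-\frac{\delta}{\mu(M')-\lambda}\Big)\ge\lambda-\mu_n+\delta .$$
The left side increases with $\mu(M')$, and $\mu(M')\ge\mu(M)$. When $\mu(M')=\mu(M)$, the inequality is (ii) for two servers with rates $\mu_n$ and $\mu(M)-\mu_n$ and weights $\alpha$ and $1-\alpha$. This proves (iii).

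A chain in the bridge cannot contain both $\{2,3,4\}$ and $\{1,5\}$. We may therefore assume that its cuts are among
$$C_1=\{1,4\},\qquad C_2=\{2,3,4\},\qquad C_3=\{2,5\}.$$
Indeed, if the middle cut is $\{1,5\}$, exchanging the names $1\leftrightarrow4$ and $2\leftrightarrow5$ gives these three cuts with $\mu_3$ replaced by zero. The argument below allows that value. Write $u_i=u_{C_i}$.

**Case 1: $u_2\ge\max\{u_1,u_3\}$.** With $s_n=\mu_n/\mu(C_2)$, set
$$y_n=3s_nu_2\quad(n=2,3,4),\qquad y_1=\tfrac32(1-s_4)u_1,\qquad y_5=\tfrac32(1-s_2)u_3 .$$
This covers $C_2$ by (ii). It covers $C_1$ and $C_3$ by (iii), with $M=C_2$ and $\alpha=1/3$. Moreover,
$$\sum_ny_n=\tfrac32\big[B(C_2,C_1)+B(C_2,C_3)\big]\le3B^* .$$

**Case 2: $u_1\ge\max\{u_2,u_3\}$.** With $s=\mu_4/\mu(C_1)$, set
$$(y_1,y_4,y_3)=\begin{cases}(u_1,\ u_1,\ u_2),&s\le1/2,\\[2pt]\big(2(1-s)u_1,\ 2su_1,\ 2(1-s)u_2\big),&s>1/2,\end{cases}$$
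and put $y_2=\max\{y_3,u_3\}$ and $y_5=u_3$.

This covers $C_3$ by (i). If $s\le1/2$, it also covers $C_1$ and $C_2$ by (i). If $s>1/2$, it covers $C_1$ by (ii) and $C_2$ by (iii), with $M=C_1$ and $\alpha=1/2$.

Let $z=\max\{(1-s)u_2,u_3\}$. In both subcases, $y_1+y_4=2u_1$, $y_3\le u_1$, $y_2\le2z$ and $y_5\le z$. Hence
$$\sum_ny_n\le3(u_1+z)=3\max\{B(C_1,C_2),B(C_1,C_3)\}\le3B^* .$$

**Case 3: $u_3\ge\max\{u_1,u_2\}$.** Exchanging the names $1\leftrightarrow5$ and $2\leftrightarrow4$ swaps $C_1$ with $C_3$ and fixes $C_2$. Since $B^*$ includes both orders of each pair, Case 2 applies.

In every case, (10) gives $J_{\rm OB}\le3B^*$. $\square$

### 4.4 Evaluation and comparison

The experiment in [1] has $\lambda=0.2$ and $\mu=(0.15,0.1,0.25,0.15,0.2)$, in jobs per second. For the chain $C_1,C_2,C_3$, the choice $r=(2/3,\,1/4,\,7/11)$ satisfies (8) with equality. Thus
$$J^*\ge2+\tfrac13+\tfrac74=\tfrac{49}{12},$$
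and every policy has an average system time above $20.4$ seconds. The reported GSP value of $32.24$ seconds therefore cannot be improved by a factor of $1.58$ or more. This is much looser than the 3% gap measured against the neural network, but it holds against every policy.

## 5 Concluding remarks

In acyclic single-origin-single-destination networks with Poisson arrivals and exponential servers, the largest gain of dynamic control over optimal Bernoulli routing has the order of the parallel width. On the bridge, the gain of $1.25$ observed in [1] can be raised arbitrarily close to $3$ at other rates. No policy exceeds $3$ at any stabilizable rates, even when bridges are placed in series.

We have not determined the sharp constant for general networks. Theorem 2 suggests that $\Gamma(G)=w$ may always hold. The same argument does not extend directly, because Lemma 4 exchanges two cuts only when they share no server with the others. Networks with several destinations or nonexponential service times also remain to be studied.
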